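\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,float,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{assume}{Assumption}
\newenvironment{proof}{\noindent Proof:}{\hfill$\square$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\st}{\mathsf{t}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Jc}{J_{\rm cen}}

\title{The Communication Radius of Linear Feedback for Guaranteed Cost Control of Uncertain Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

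\begin{document}
\maketitle

\begin{abstract}
To determine how much communication a robust controller needs, we study networks of $N$ linear subsystems with polytopic uncertainty, bounded nearest-neighbor coupling, and positive definite block diagonal weights. The benchmark is the best centralized guaranteed cost certified by a common Lyapunov matrix of bounded norm. By gluing the solutions of independent local semidefinite programs, we obtain a static gain that is within a factor $1+\eps$ of this benchmark and uses only the states within $\mathcal{O}(\eps^{-1/2}\log(2/\eps)\log N)$ hops. The factor $\log N$ is not needed on planar networks. We then prove three lower bounds, all for plants whose input matrix is also uncertain. On long rings with three vertex plants, every static gain of radius $r$ loses a fraction $\Omega(r^{-2})$ of the $\mathcal{H}_2$-guaranteed cost, so the exponential decay known for nominal plants fails. On certain bounded-degree networks with nine vertex plants, every linear time-invariant controller needs radius $\Omega(\eps^{-1/2}\log N)$ to come within $1+\eps$ of the centralized bound for the worst initial state. This matches the upper bound up to the factor $\log(2/\eps)$. Finally, we construct bounded-degree networks, with exponentially many vertex plants, that a bounded centralized gain stabilizes with a uniform margin, while every static linear gain of radius at most $c\log N$ is destabilized by time-varying parameters.
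\end{abstract}

\section{Introduction}
Power grids, vehicle platoons, and other large networks are operated by control stations that see only nearby states, and their models are never known exactly. The optimal decentralized control (ODC) problem for uncertain systems combines these two difficulties. Without information constraints, polytopic uncertainty is handled by the guaranteed cost approach \cite{ChangPeng,Boyd}. One quadratic Lyapunov function bounds the cost of all plants in the polytope, and the best bound is found by semidefinite programming (SDP).

A sparsity constraint on the gain destroys this convexity. Geromel, Bernussou, and Peres \cite{Geromel} restored it by making the Lyapunov matrix block diagonal; see \cite{Furieri,Sootla} for later developments. Ma et al.\ \cite{Ma} solved the resulting SDP by a splitting method. Yang, Zhao, Li, and Sun \cite{Yang} then reached plants with several hundred states by means of an accelerated proximal alternating direction method of multipliers. Other structured designs use the interconnection pattern \cite{DAndrea} or certificates on clusters \cite{Mariano}. These works give sufficient conditions. They do not say how far the design is from the centralized optimum, or how much communication would close the gap.

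For nominal plants, this question has a well-known answer. Optimal gains decay exponentially in space for spatially invariant systems \cite{Bamieh}, and extensions to heterogeneous systems were studied in \cite{Motee,Curtain}. Shin et al.\ \cite{Shin} considered the discrete-time linear quadratic regulator on graphs of subexponential growth. Under uniform stabilizability and detectability, they proved that truncating the optimal gain at radius $r$ causes a loss that is exponentially small in $r$. Hence radius $\mathcal{O}(\log(1/\eps))$ suffices for a loss $\eps$, whatever the size of the network. Zhou and Matias \cite{Zhou} recently obtained similar bounds on communication and memory together. These proofs rely on a Riccati equation or a linear optimality system, and neither is available when one gain must serve several plants.

In this paper, we show that uncertain networks obey a different law. The required radius is polynomial in $1/\eps$, and on general graphs it grows with the number $N$ of subsystems. Even robust stabilization by a static linear gain can require a radius of order $\log N$.

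Several of our tools come from other fields. The gluing step is modeled on the IMS localization formula \cite{Cycon} and on the partitions of unity associated with Yu's property A \cite{Yu,Spakula}. Inverses are approximated by polynomials as in \cite{Demko}. Our hard network is a polynomial analogue of the expanders of Margulis \cite{Margulis} and Gabber and Galil \cite{Gabber}, and its centralized gain comes from the classical ping-pong argument. The instability proof uses an extremal norm \cite{Rota} and Lozanovskii's factorization \cite{Loz}. Expanders are known to carry quasi-local operators that cannot be approximated by banded ones \cite{Ozawa}. We need a different statement, namely that \emph{every} solution of a problem with banded data is far from banded.

\subsection{Main Contribution}
We assume nearest-neighbor coupling of strength at most $a$ and positive definite block diagonal weights. We compare with centralized gains that have a common Lyapunov matrix $P\preceq\gamma I$. The constants below depend only on $a\gamma$, and on the graph class where one is named.
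\begin{itemize}
\item[i)] Independent SDPs on overlapping windows yield a static gain of radius $\mathcal{O}(\eps^{-1/2}\log(2/\eps)\log N)$. Its $\mathcal{H}_2$-guaranteed cost and its bound on $P$ are within a factor $1+\eps$ of the centralized ones. The factor $\log N$ disappears on graphs that exclude a fixed minor or have bounded doubling constant (Theorem \ref{thm:upper}).
\item[ii)] The exponent $1/2$ is optimal for the $\mathcal{H}_2$-guaranteed cost, already on a ring with three vertex plants (Theorem \ref{thm:ring}). For the cost from the worst initial state, the product $\eps^{-1/2}\log N$ is necessary on certain bounded-degree networks. This holds with nine vertex plants and constant parameters, for all linear time-invariant controllers (Theorem \ref{thm:joint}).
\item[iii)] Some bounded-degree networks have a uniformly bounded centralized solution, but no static linear gain of radius $c\log N$ stabilizes them under time-varying parameters (Theorem \ref{thm:unstable}). Here the polytope has exponentially many vertices. Neither the size of the gain nor the form of its Lyapunov function is restricted.
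\end{itemize}
Section \ref{sec2} states the problem and a hierarchy of convex restrictions. Section \ref{sec3} presents the synthesis method. Sections \ref{sec4} and \ref{sec5} contain the lower bounds, and Section \ref{sec6} lists what remains open.

\vspace{4pt}
\noindent\textbf{Notation.}
\begin{itemize}
\item $\cG$ is a graph with $N\ge2$ nodes, and $\dist(p,q)$ is its path metric. Vectors and matrices are partitioned into blocks $x_p$ and $X_{pq}$ according to the nodes.
\item A matrix $X$ has \emph{radius} $r$ if $X_{pq}=0$ whenever $\dist(p,q)>r$. Radius $0$ means block diagonal, and radii add under multiplication.
\item $\|\cdot\|$ is the Euclidean norm or the spectral norm. A scalar function $\chi$ on the nodes also denotes the map $x\mapsto(\chi(p)x_p)_p$. The infimum of the empty set is $\infty$.
\end{itemize}

\section{Guaranteed cost control with limited communication}\label{sec2}
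We begin with the control problem and then describe its convex restrictions.

\subsection{Problem statement}
Consider the network
\begin{equation}\label{sys}
\dot x=Ax+Bu+B_ww,\qquad z=[x;u],\qquad u=-Kx,
\end{equation}
where $(A,B)$ lies in the polytope $\cU=\operatorname{conv}\{(A_i,B_i):i=1,\ldots,M\}$. An output $z=Cx+Du$ with $C^\top D=0$, and with $C^\top C$ and $D^\top D$ positive definite and block diagonal, reduces to this form after a change of coordinates in each subsystem. A \emph{parameter trajectory} is a piecewise constant function of time with values in $\cU$. Put $F_i:=[A_i,\,-B_i]$ and $\Theta:=B_wB_w^\top$.

\begin{assume}\label{ass}
The matrix $\Theta$ has radius $0$. Each $F_i$ has radius $1$, and $\sum_q\|(F_i)_{pq}\|\le a$ and $\sum_q\|(F_i)_{qp}\|\le a$ for every node $p$.
\end{assume}
By the Schur test, $\|F_i\|\le a$. We call $P\succ0$ a \emph{certificate} for $K$ if
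\begin{equation}\label{cert}
(A_i-B_iK)^\top P+P(A_i-B_iK)+I+K^\top K\preceq0,\qquad i=1,\ldots,M.
\end{equation}
In that case $\int_0^\infty\|z\|^2dt\le x(0)^\top Px(0)$ for $w=0$ and every parameter trajectory. Thus $\Tr(\Theta P)$ bounds the squared $\mathcal{H}_2$-norm of every plant in $\cU$, and $\|P\|$ bounds the cost from the worst unit initial state. For $\gamma\in(0,\infty]$, define
\[
J_r(\gamma):=\inf\{\Tr(\Theta P): K\text{ has radius }r,\ P\text{ is a certificate for }K,\ \|P\|\le\gamma\}.
\]
Let $\Jc(\gamma)$ be the same infimum without the constraint on the radius. The matrix $P$ may be dense in both problems. The case $r=0$ is the guaranteed cost ODC problem.

\subsection{A hierarchy of convex restrictions}
With $W=P^{-1}$, $Y=KW$, and $Z=[W;Y]$, condition \eqref{cert} becomes
\begin{equation}\label{ric}
\cR_i(Z):=F_iZ+Z^\top F_i^\top+Z^\top Z\preceq0,\qquad i=1,\ldots,M.
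\end{equation}
By Schur complements, the following problem is an SDP for finite $\gamma$:
\[
\widehat J_r(\gamma):=\inf\{\Tr(\Theta W^{-1}): Z\text{ has radius }r,\ Z\text{ satisfies }\eqref{ric},\ W=W^\top\succeq\gamma^{-1}I\}.
\]
Level $r=0$ is the block diagonal restriction, and removing the radius constraint gives $\Jc(\gamma)$. The Gramian form of the restriction, used in \cite{Ma,Yang}, is treated in Remark \ref{rem:gram}.

Inequality \eqref{ric} gives $\|Zx\|^2\le2a\|x\|\|Zx\|$. Hence every feasible $Z$ satisfies
\begin{equation}\label{bounds}
\gamma^{-1}\|x\|\le\|Wx\|\le\|Zx\|\le2a\|x\|.
\end{equation}
In particular, $\alpha:=a\gamma\ge1/2$ whenever $\Jc(\gamma)<\infty$.

\section{A local synthesis method}\label{sec3}
This section splits the centralized SDP into local ones and bounds the loss caused by gluing their solutions. Throughout, Assumption \ref{ass} holds, $\gamma<\infty$, and $\Jc(\gamma)<\infty$.

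\subsection{The local problems}
A \emph{$(\lambda,\ell)$-partition} is a finite family of nonnegative functions $\chi_j$ on the nodes, whose supports $\Omega_j$ have diameter at most $\ell$ in $\dist$, such that
\[
\sum_j\chi_j(p)^2=1\ \text{ for all }p,\qquad \sum_j(\chi_j(p)-\chi_j(q))^2\le\lambda^2\ \text{ for adjacent }p,q.
\]
We say that $\cG$ has \emph{localization constant} $\beta$ if it has a $(\lambda,\beta/\lambda)$-partition for every $\lambda\in(0,1]$. The following standard facts are derived in Appendix \ref{appx}.

\begin{lemma}\label{lem:part}
Every graph has localization constant $8\ln(4N)$. Graphs that exclude a fixed minor, and graphs with bounded doubling constant, have a localization constant independent of $N$.
\end{lemma}

Let $\Omega_j^+$ consist of $\Omega_j$ and its neighbors. Let $F_{ij}$ be the submatrix of $F_i$ with block rows in $\Omega_j$ and block columns in $\Omega_j^+$. The local variable $Z_j$ has the state and input rows of $\Omega_j^+$ and the state columns of $\Omega_j$. Its square submatrix formed by the state rows of $\Omega_j$ is denoted by $W_j$. We pad $Z_j$, $W_j$, and $W_j^{-1}$ with zeros when they act on the whole network. The local SDP is
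\begin{equation}\label{local}
\begin{aligned}
J^{(j)}:=\min_{Z_j}\ &\Tr(\chi_j\Theta\chi_jW_j^{-1})\\
\text{s.t. }&F_{ij}Z_j+Z_j^\top F_{ij}^\top+Z_j^\top Z_j\preceq0,\quad i=1,\ldots,M,\\
&W_j=W_j^\top\succeq\gamma^{-1}I.
\end{aligned}
\end{equation}
As in \eqref{bounds}, its feasible points satisfy $\|Z_j\|\le2a$. We shall use twice the inequality
\begin{equation}\label{jensen}
(V^\top XV)^{-1}\preceq V^\top X^{-1}V\qquad\text{for }X\succ0\text{ and }V^\top V=I,
\end{equation}
which follows from the Schur complement formula.

\begin{prop}\label{prop:low}
Each problem \eqref{local} has a solution, and $\sum_jJ^{(j)}\le\Jc(\gamma)$.
\end{prop}
\begin{proof}
Let $Z$ be feasible for the centralized problem, and let $Z_j$ be its corresponding submatrix. If $x$ is supported on $\Omega_j$, then $F_i^\top x$ is supported on $\Omega_j^+$. So $\langle F_i^\top x,Z_jx\rangle=\langle F_i^\top x,Zx\rangle$, while $\|Z_jx\|\le\|Zx\|$. Hence $Z_j$ is feasible, and the minimum exists by compactness. By \eqref{jensen}, $J^{(j)}\le\Tr(\chi_j\Theta\chi_jW^{-1})$. Since $\Theta$ is block diagonal, $\sum_j\chi_j\Theta\chi_j=\Theta$, and summing over $j$ proves the claim.
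\end{proof}

To turn the glued solution into a sparse gain, we use the shifted Chebyshev polynomial $\pi_m$ of degree $m$, which satisfies
\begin{equation}\label{cheb}
\pi_m(0)=1,\qquad|\pi_m|\le2\exp(-m\sqrt{2/\alpha})\quad\text{on }[\gamma^{-1},2a].
\end{equation}
Note that $W^{-1}(I-\pi_m(W))$ is a polynomial of degree $m-1$ in $W$.

\begin{algorithm}[H]
\caption{Local guaranteed cost synthesis}\label{alg}
\begin{algorithmic}
\STATE Given $\eps\in(0,1]$, set $\lambda=\sqrt\eps/(3\alpha)$, $\theta=1-4\alpha^2\lambda^2$, and $m=\lceil\sqrt{\alpha/2}\,\ln(24/\lambda^2)\rceil$.
\STATE 1. Choose a $(\lambda,\beta/\lambda)$-partition and solve the problems \eqref{local} independently.
\STATE 2. Form $\widetilde Z=[\widetilde W;\widetilde Y]=\sum_j\chi_jZ_j\chi_j$.
\STATE 3. Return $K=\widetilde Y\widetilde W^{-1}(I-\pi_m(\widetilde W))$ and $P=(\theta\widetilde W)^{-1}$.
\end{algorithmic}
\end{algorithm}

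\subsection{The loss caused by gluing}
Define the isometry $Vx:=(\chi_jx)_j$, using the same letter for state vectors and for state--input vectors. Then $\widetilde Z$ is a compression of $\bigoplus_jZ_j$, and $\widetilde W=\sum_j\chi_jW_j\chi_j\succeq\gamma^{-1}I$. Therefore \eqref{bounds} also holds for $\widetilde Z$.

The commutator of $V$ with the plant has size $\lambda$. Nevertheless, the gluing error has size $\lambda^2$. The reason is that disagreement between the local solutions creates slack in the quadratic term of \eqref{ric}.

\begin{prop}\label{prop:glue}
For every $i$, we have $\cR_i(\widetilde Z)\preceq3\alpha^2\lambda^2\,\widetilde Z^\top\widetilde Z$.
\end{prop}
\begin{proof}
Write $F=F_i$ and $\chi(p)=(\chi_j(p))_j$, and put $\Gamma x:=(\chi_jF^\top x-F^\top\chi_jx)_j$. The blocks of $\Gamma$ and $V^\top\Gamma$ are
\[
(\chi(p)-\chi(q))\otimes(F^\top)_{pq}\qquad\text{and}\qquad\tfrac12\|\chi(p)-\chi(q)\|^2(F^\top)_{pq},
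\]
respectively. The Schur test gives $\|\Gamma\|\le a\lambda$ and $\|V^\top\Gamma\|\le a\lambda^2/2$.

Fix $x$ and let $\zeta=(Z_j\chi_jx)_j$. Since $V^\top\zeta=\widetilde Zx$, we have $\zeta=V\widetilde Zx+\zeta^\perp$ with $\zeta^\perp$ orthogonal to the range of $V$. Apply the $j$th local inequality to $\chi_jx$ and sum over $j$. This gives $2\sum_j\langle F^\top\chi_jx,\zeta_j\rangle\le-\|\zeta\|^2$. As $\langle F^\top x,\widetilde Zx\rangle=\langle VF^\top x,\zeta\rangle$, we obtain
\begin{align*}
x^\top\cR_i(\widetilde Z)x&\le2\langle\Gamma x,\zeta\rangle-\|\zeta\|^2+\|\widetilde Zx\|^2\\
&=2\langle V^\top\Gamma x,\widetilde Zx\rangle+2\langle\Gamma x,\zeta^\perp\rangle-\|\zeta^\perp\|^2\\
&\le a\lambda^2\|x\|\|\widetilde Zx\|+a^2\lambda^2\|x\|^2.
\end{align*}
It remains to use $\|x\|\le\gamma\|\widetilde Zx\|$ and $\alpha\le2\alpha^2$.
\end{proof}

We can now state the guarantee for Algorithm \ref{alg}.

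\begin{thm}\label{thm:upper}
Suppose that Assumption \ref{ass} holds, $\gamma<\infty$, $\Jc(\gamma)<\infty$, and $\cG$ has localization constant $\beta$. For $\eps\in(0,1]$, put
\[
\alpha=a\gamma,\qquad\ell=\frac{3\alpha\beta}{\sqrt\eps},\qquad m=\Big\lceil\sqrt{\alpha/2}\,\ln\frac{216\alpha^2}{\eps}\Big\rceil.
\]
Then Algorithm \ref{alg} returns a gain of radius $m\ell$ and a certificate $P\preceq(1+\eps)\gamma I$ for it, with $\Tr(\Theta P)\le(1+\eps)\sum_jJ^{(j)}$. Moreover,
\[
J_{m\ell}((1+\eps)\gamma)\le(1+\eps)\Jc(\gamma)\qquad\text{and}\qquad\widehat J_\ell((1+\eps)\gamma)\le(1+\eps)\Jc(\gamma).
\]
\end{thm}
\begin{proof}
The matrix $\widetilde Z$ has radius $\ell$, so $K$ has radius $m\ell$. Since $\theta=1-4\eps/9$, we have $1/\theta\le1+\eps$ and $P\preceq(1+\eps)\gamma I$. By \eqref{jensen}, $\widetilde W^{-1}\preceq\sum_j\chi_jW_j^{-1}\chi_j$, which gives the bound on $\Tr(\Theta P)$. Proposition \ref{prop:glue} yields
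\[
\cR_i(\theta\widetilde Z)=\theta\big(\cR_i(\widetilde Z)-(1-\theta)\widetilde Z^\top\widetilde Z\big)\preceq0.
\]
Together with Proposition \ref{prop:low}, this proves the bound on $\widehat J_\ell$.

It remains to show that $P$ is a certificate for $K$. Put $Z'=[\widetilde W;K\widetilde W]$ and $\delta=\lambda^2/12$. By \eqref{cheb}, $\|Z'-\widetilde Z\|\le2a\delta$. Hence
\[
2\langle F_i^\top x,Z'x\rangle\le-(1-3\alpha^2\lambda^2-4\alpha^2\delta)\|\widetilde Zx\|^2,\qquad\|Z'x\|\le(1+2\alpha\delta)\|\widetilde Zx\|.
\]
Furthermore,
\[
\frac{1-3\alpha^2\lambda^2-4\alpha^2\delta}{(1+2\alpha\delta)^2}\ge1-3\alpha^2\lambda^2-4\alpha^2\delta-4\alpha\delta\ge\theta.
\]
Thus $2\langle F_i^\top x,Z'x\rangle+\theta\|Z'x\|^2\le0$. This says that $\cR_i(\theta Z')\preceq0$, which is \eqref{cert} for $K$ and $P$.
\end{proof}

\begin{remark}
If the degree, $\beta$, $M$, and the subsystem dimensions are bounded, then for fixed $\alpha$ and $\eps$ the size of \eqref{local} does not depend on $N$. The local problems can be solved in parallel. The sum of their optimal values is a computable lower bound on $\Jc(\gamma)$.
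\end{remark}

\begin{remark}\label{rem:gram}
Without its sparsity constraints, the SDP of \cite{Ma,Yang} minimizes $\Tr\mathbf W$ over $\mathbf W\succeq0$ subject to $F_iZ+Z^\top F_i^\top+\Theta\preceq0$, where $Z$ consists of the state columns of $\mathbf W$. Suppose that $\Theta\succeq I$ and that $\mathbf W$ is feasible with $\|\mathbf W\|\le\gamma$. The matrix $\sum_j\chi_j\mathbf W\chi_j$ has the same trace. By the bound on $\Gamma$, it violates the constraints by at most $2a\gamma\lambda I$, so it becomes feasible after division by $1-2a\gamma\lambda>0$. Hence a variable $\mathbf W$ of radius $\mathcal{O}(a\gamma\beta/\eps)$ is within a factor $1+\eps$ in that formulation.
\end{remark}

\section{Polynomial decay on a ring}\label{sec4}
We next show that the exponent in Theorem \ref{thm:upper} cannot be improved, even for one fixed spatially invariant plant. Let $\cG$ be a ring of $N$ scalar subsystems. Let $S$ be the cyclic shift, and put $H=(S+S^\top)/2$. Take $\Theta=I$ and the three vertices
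\begin{equation}\label{ringplant}
(A_0,B_0)=(-\tfrac12I,\,0),\qquad(A_\pm,B_\pm)=(\tfrac12I\pm H,\,I).
\end{equation}
The optimal centralized gain turns out to be $I+|H|$, whose symbol has a corner. The following bound applies to all gains, whether or not they are spatially invariant.

\begin{thm}\label{thm:ring}
For the plant \eqref{ringplant}, $\Jc(\infty)=\Jc(5)<\infty$. If $r\ge0$ is an integer and $N\ge20(r+2)^3$, then
\[
J_r(\infty)\ge\Big(1+\frac1{130(r+2)^2}\Big)\Jc(\infty).
\]
\end{thm}
\begin{proof}
Put $K_*=I+|H|$ and $P_*=I+K_*^2$, so that $2I\preceq P_*\preceq5I$. The three closed-loop matrices commute with $P_*$ and are at most $-I/2$. Hence $P_*$ is a certificate for $K_*$.

Let $P$ be a certificate for any gain $K$. Let $Z$ and $Z_*$ be the corresponding variables in \eqref{ric}, and define
\[
E=[E_W;E_Y]:=Z-Z_*,\qquad\Xi:=[-K_*,\,I]E=[-K_*,\,I]Z,\qquad T:=P^{1/2}E_WP_*.
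\]
Write $\tau=\Tr/N$ and $\|X\|_\tau^2=\tau(X^\top X)$, and put $\delta:=\tau(P-P_*)$.

\emph{Step 1: a lower bound on $\delta$.} Let $e$ be a real unit eigenvector of $H$ with eigenvalue $h$. Put $k=1+|h|$ and $y=k/(1+k^2)\in[2/5,1/2]$. Consider the nonnegative slacks $s_0=-e^\top\cR_0(Z)e$ and $s_1=-e^\top\cR_\pm(Z)e$, where the sign is chosen so that $\pm h=|h|$. Expanding around $Z_*$ gives
\[
s_1-s_0=2e^\top\Xi e,\qquad-s_0=\Big(\frac{2}{1+k^2}-1\Big)e^\top E_We+2y\,e^\top E_Ye+\|Ee\|^2.
\]
Substituting $e^\top E_Ye=e^\top\Xi e+k\,e^\top E_We$, we find
\[
-e^\top E_We=(1-y)s_0+ys_1+\|Ee\|^2\ge\tfrac45|e^\top\Xi e|+\|Ee\|^2.
\]
The resolvent identity reads
\begin{equation}\label{resolvent}
P=P_*-PE_WP_*=P_*-P_*E_WP_*+T^\top T.
\end{equation}
Average over an orthonormal eigenbasis of $H$, and let $\xi$ be the average of $|e^\top\Xi e|$. Since $P_*^2\succeq4I$, we obtain
\begin{equation}\label{excess}
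\delta\ge\xi+\|E\|_\tau^2+\|T\|_\tau^2.
\end{equation}
In particular, $\Jc(\infty)=\Jc(5)=\Tr P_*$.

\emph{Step 2: $K$ is close to $K_*$.} The inequality $\cR_0(Z)\preceq0$ says that $Z^\top Z\preceq W$, so $\|Z\|\le1$. Thus $\|\Xi\|^2\le5$ and $\|\Xi\|_\tau^2\le5\|E\|_\tau^2$. Since $-E_W\preceq P_*^{-1}$, identity \eqref{resolvent} gives $P\preceq2P_*+T^\top T$. By \eqref{excess},
\[
\|\Xi P^{1/2}\|_\tau^2\le50\|E\|_\tau^2+5\|T\|_\tau^2\le50\delta.
\]
Now $K-K_*=\Xi P=\Xi P_*-\Xi P^{1/2}T$. For every polynomial $G$ in $H$ with $\|G\|\le1$, it follows that
\begin{equation}\label{close}
|\tau(G(K-K_*))|\le5\xi+\sqrt{50}\,\delta\le13\delta.
\end{equation}

\emph{Step 3: a Fourier coefficient.} Suppose that $K$ has radius $r$. Let $n$ be the even number in $\{r+1,r+2\}$, and take $G=(S^n+S^{-n})/2$. Then $\tau(GK)=\tau(G)=0$. Hence $\tau(GK_*)$ is the $N$-point Riemann sum for
\[
\frac1{2\pi}\int_0^{2\pi}\cos(n\phi)\,|\cos\phi|\,d\phi=\pm\frac{2}{\pi(n^2-1)}.
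\]
The integrand is $(n+1)$-Lipschitz, so the error is at most $(n+1)\pi/(2N)\le0.12/(r+2)^2$. Therefore $|\tau(GK_*)|\ge1/(2(r+2)^2)$. By \eqref{close}, $\delta\ge1/(26(r+2)^2)$, and the claim follows from $\tau(P_*)\le5$.
\end{proof}

\section{Networks that require long-range feedback}\label{sec5}
In this section, we build a system of matrix inequalities with nearest-neighbor data that has a bounded solution but no bounded local one. We then embed it in two control problems.

\subsection{The construction}
Let $k\ge20$ and $\sV=(\mathbb F_2[\st]/(\st^k))^2$. An element $v=(v_1,v_2)$ is a pair of polynomials of degree less than $k$, with $\deg0=-\infty$. We identify it with its coefficient vector in $\mathbb F_2^{2k}$ and write $y\cdot v$ for the dot product. The state space is $\R^{\sV}$. It has the orthonormal basis $e_v(y)=2^{-k}(-1)^{y\cdot v}$.

For $f$ in the additive group $\sC=\{0,\st,\st^2,\st+\st^2\}$, define the linear involutions
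\[
g_f^+(v)=(v_1+fv_2,\,v_2),\qquad g_f^-(v)=(v_1,\,v_2+fv_1).
\]
We call these seven maps, which include the identity, the \emph{generators}. Let $\sT_j\subseteq\sV$ be spanned by the coordinates, in both components, of degree at most $2$ or at least $k-2-2j$. The transpose of a generator never raises a degree and lowers it by at most two. So it maps $\sT_j$ into $\sT_{j+1}$.

The nodes of the graph $\cG_k$ are the cosets of $\sT_0$. Each node carries $d=2^{10}$ states, and $N=4^{k-5}$. Two distinct nodes are adjacent if one contains some $y$ and the other contains $g^\top y$ for a generator $g$. The degree is at most $\Delta:=6d$.

Let $\sV^+=\{v:v_2(0)=1,\ \deg v_2\le k-3\}$, and define $\sV^-$ in the same way with $v_1$. For each of the four characters $\sigma:\sC\to\{\pm1\}$, let $Q_\sigma^\pm$ be the orthogonal projector onto the span of the unit vectors
\[
\psi^\pm_{v,\sigma}=\frac12\sum_{f\in\sC}\sigma(f)\,e_{g_f^\pm v},\qquad v\in\sV^\pm.
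\]
Finally, define a symmetric matrix $K_\sharp$ of norm one by
\[
K_\sharp e_v=\operatorname{sign}(\deg v_1-\deg v_2)\,e_v,\qquad K_\sharp e_0=0.
\]

\begin{lemma}\label{lem:ping}
For both signs and every $\sigma$, the following statements hold.
\begin{itemize}
\item[(a)] $Q_\sigma^\pm$ has radius $1$.
\item[(b)] $\pm Q_\sigma^\pm K_\sharp Q_\sigma^\pm\succeq\frac12Q_\sigma^\pm$. Consequently, $I-44(I-Q_\sigma^\pm)\mp6K_\sharp\preceq-I$.
\item[(c)] Every block of $\psi^\pm_{v,\sigma}$ has norm $N^{-1/2}$.
\end{itemize}
\end{lemma}
\begin{proof}
By symmetry, it suffices to treat the sign $+$.

(a) The map $U_g:e_v\mapsto e_{gv}$ is given by $(U_gx)(y)=x(g^\top y)$, so it has radius $1$. Membership in $\sV^+$ depends on three coordinates, all of which belong to $\sT_0$. Hence the projector $\Pi$ onto $\operatorname{span}\{e_v:v\in\sV^+\}$ is a linear combination of translations by elements of $\sT_0$, and it has radius $0$. Finally, $Q_\sigma^+=\frac14\Pi\sum_f\sigma(f)U_{g_f^+}$.

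(b) For $v\in\sV^+$, the products $fv_2$ need no reduction modulo $\st^k$. Any two of the four polynomials $v_1+fv_2$ therefore differ by a polynomial of degree greater than $\deg v_2$. So at least three of them have degree greater than $\deg v_2$, and $\langle\psi^+_{v,\sigma},K_\sharp\psi^+_{v,\sigma}\rangle\ge(3-1)/4$. Different orbits $\{g_f^+v\}_f$ span orthogonal invariant subspaces of $K_\sharp$, which proves the first inequality. For the second, write $x=x'+x''$ with $x'=Q_\sigma^+x$. The quadratic form is at most
\[
-2\|x'\|^2+12\|x'\|\|x''\|-37\|x''\|^2\le-\|x\|^2.
\]

(c) The sum $\sum_f\sigma(f)(-1)^{y\cdot(fv_2,0)}$ is a character sum over $\sC$, so its value is $0$ or $4$. It therefore equals $4^k\psi^+_{v,\sigma}(y)^2$. For $f\ne0$, the polynomial $fv_2$ has a nonzero coefficient of degree $1$ or $2$, because $v_2(0)=1$. Hence only the term $f=0$ survives averaging over a coset of $\sT_0$. The squared norm of each block is thus $d/4^k=1/N$.
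\end{proof}

Put $h=\lfloor k/2\rfloor$. Draw $v$ uniformly from the pairs with $v_1(0)=v_2(0)=1$ and $\deg v_1,\deg v_2\le h$. Draw $\sigma$ uniformly and independently, and define
\[
\cD(X):=\mathbb E\,\langle\psi^+_{v,\sigma},X\psi^+_{v,\sigma}\rangle-\mathbb E\,\langle\psi^-_{v,\sigma},X\psi^-_{v,\sigma}\rangle.
\]
Lemma \ref{lem:ping} gives $\cD(K_\sharp)\ge1$. In contrast, local matrices can hardly distinguish the two families of test vectors.

\begin{prop}\label{prop:blind}
If $X$ has integer radius $r\le k/10$ on $\cG_k$ and its entries are at most $b$ in absolute value, then
\[
|\cD(X)|\le2db\cdot112^{r}\,2^{-h}.
\]
\end{prop}
\begin{proof}
For a generator $g$, put $\varphi_g(y)=\mathbb E(-1)^{y\cdot gv}$. Averaging over $\sigma$ removes the cross terms, so
\[
\cD(X)=\frac14\sum_{f\in\sC}4^{-k}\sum_{y,y'}X_{yy'}\big(\varphi_{g_f^+}-\varphi_{g_f^-}\big)(y+y').
\]
If $X_{yy'}\ne0$, then $y'=\omega^\top y+y_0$, where $\omega$ is a product of $r$ generators and $y_0\in\sT_r$. There are at most $7^r|\sT_r|=d\cdot112^r$ pairs $(\omega,y_0)$. It therefore suffices to prove that, for each pair and each $f$,
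\begin{equation}\label{pair}
4^{-k}\sum_y\big|\big(\varphi_{g_f^+}-\varphi_{g_f^-}\big)\big((\omega+I)^\top y+y_0\big)\big|\le2\cdot2^{-h}.
\end{equation}

\textbf{Case 1: $\omega=I$.} Both components of $gv$ have degree at most $h+2<k-2-2r$. So $y_0\cdot gv$ depends only on $gv$ modulo $\st^3$. The residue of $v$ modulo $\st^3$ is uniform among the pairs with both constant terms equal to $1$, and every generator permutes these pairs. Thus $\varphi_g(y_0)$ does not depend on $g$, and the left side of \eqref{pair} vanishes.

\textbf{Case 2: $\omega\ne I$.} The vector $v$ is uniform on a coset of the subspace $\sV_0$ of pairs with zero constant terms and degrees at most $h$. Hence $\varphi_g((\omega+I)^\top y+y_0)=0$ unless
\[
y\cdot(\omega+I)gv'=y_0\cdot gv'\qquad\text{for all }v'\in\sV_0.
\]
Now $(\omega+I)g$ is a nonzero $2\times2$ matrix over $\mathbb F_2[\st]/(\st^k)$ whose entries have degree at most $2r+2$. Since $h+2r+2<k$, multiplication by a nonzero entry is injective on $\operatorname{span}\{\st,\ldots,\st^h\}$. So $(\omega+I)g\sV_0$ has dimension at least $h$, and the displayed condition holds for at most a fraction $2^{-h}$ of all $y$. As $|\varphi_g|\le1$, this proves \eqref{pair}.
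\end{proof}

\subsection{The radius needed for near-optimal cost}
Stretching $\cG_k$ by a factor $\eps^{-1/2}$ shows that the two main factors in Theorem \ref{thm:upper} are needed simultaneously.

\begin{thm}\label{thm:joint}
There are absolute constants $a,c>0$ with the following property. Let $0<\eps\le10^{-4}$ and $\gamma=1/(1+\eps)$. For infinitely many $N$, there is a network of degree at most $\Delta$, with $d$ states and $d$ inputs per node and $M=9$, that satisfies Assumption \ref{ass} and the following statements for all $r\le c\,\eps^{-1/2}\ln N$.
\begin{itemize}
\item[(a)] Some centralized gain has the certificate $\gamma I$.
\item[(b)] Let $K(s)$ be any proper real rational transfer matrix of radius $r$, started at rest. Then, for $w=0$, some vertex plant and some initial state give $\int_0^\infty\|z\|^2dt>(1+\eps)\gamma\|x(0)\|^2$.
\item[(c)] $J_r((1+\eps)\gamma)=\widehat J_r((1+\eps)\gamma)=\infty$.
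\end{itemize}
\end{thm}
\begin{proof}
Let $L=\lceil\eps^{-1/2}\rceil$ and $k\ge\max\{3000,\log_4L\}$. The nodes are the pairs $(p,j)$, where $p$ is a node of $\cG_k$ and $1\le j\le L$. Thus $N=4^{k-5}L\le16^k$. Join $(p,j)$ to $(p,j+1)$. Place the edges of $\cG_k$ that come from the maps $g_f^+$ in layer $1$, and those that come from the maps $g_f^-$ in layer $L$.

Let $\cL_0$ be the Laplacian of the path on $L$ points. Let $\Pi^+$ and $\Pi^-$ be the coordinate projectors onto its first and last point. On $\R^\sV\otimes\R^L$, put
\[
\cL_\sigma^\pm=I\otimes\cL_0+(I-Q_\sigma^\pm)\otimes\Pi^\pm.
\]
Take $\Theta=I$ and the nine vertices
\[
\big(-(\tfrac12+\eps)I,\ 0\big),\qquad\big(-(\tfrac12-\eps)I-44\eps L^2\cL_\sigma^\pm,\ \pm12\sqrt\eps\,I\big).
\]
Since $\eps L^2\le2$, Assumption \ref{ass} holds with an absolute constant $a$.

(a) Define the isometry $Ux=x\otimes\mathbf 1/\sqrt L$. The kernel of $\cL_\sigma^\pm$ is the range of $\widehat Q=UQ_\sigma^\pm U^\top$. The nonzero eigenvalues of $\cL_0$ are at least $4\sin^2(\pi/2L)\ge L^{-2}$, and $\cL_0+\Pi^\pm\succeq L^{-2}I$ by the Cauchy--Schwarz inequality. Hence $L^2\cL_\sigma^\pm\succeq I-\widehat Q$.

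The first inequality of Lemma \ref{lem:ping}(b), and therefore the second, also holds for $\widehat Q$ and $K_\sharp\otimes I$. So the gain $\frac12\sqrt\eps\,K_\sharp\otimes I$ makes all nine closed-loop matrices symmetric and at most $-(\frac12+\eps)I$. Since $\gamma(1+2\eps)\ge1+\eps/4$, it has the certificate $\gamma I$.

(b) Note that $(1+\eps)\gamma=1$. Suppose that a controller $K(s)$, of any radius, has cost at most $\|x(0)\|^2$ for every vertex and every initial state. We show that $K(\frac12)$ is far from all local matrices. We use the bound $\|\hat f(\frac12)\|\le\|f\|_{L^2}$ for Laplace transforms.

At the first vertex, with $\|x(0)\|=1$, we have $\|u\|_{L^2}^2\le2\eps/(1+2\eps)$ and $\hat u(s)=-K(s)x(0)/(s+\frac12+\eps)$. So $K(s)$ has no poles with $\operatorname{Re}s>0$, and $K_0:=K(\frac12)$ satisfies $\|K_0\|\le1.5\sqrt\eps$.

At any other vertex $(A,B)$, take $x(0)=\psi:=U\psi^\pm_{v,\sigma}$. Then $\hat x(\frac12)=R\psi$, where $R=(\frac12I-A+BK_0)^{-1}$. The matrix $\frac12I-A$ is symmetric, is at least $(1-\eps)I$, and maps $\psi$ to $(1-\eps)\psi$. Also $\|BK_0\|\le18\eps$, so $\|R\|\le2$. The second-order resolvent identity gives
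\[
1\ge\langle\psi,R\psi\rangle\ge\frac{1-\eps-\langle\psi,BK_0\psi\rangle-2(18\eps)^2}{(1-\eps)^2}.
\]
Thus $\langle\psi,BK_0\psi\rangle\ge\eps/2$, and so $\cD(U^\top K_0U)\ge\sqrt\eps/12$.

Now let $X$ be a matrix of radius $r'$ with $\|X-K_0\|\le\sqrt\eps/48$. Then $\cD(U^\top XU)\ge\sqrt\eps/24$, and the entries of $U^\top XU$ are at most $2\sqrt\eps$ in absolute value.

To bound the radius of $U^\top XU$, consider the edges of one sign. The four maps $(g_f^\pm)^\top$ form a group, which preserves the subspace $\sum_f(g_f^\pm)^\top\sT_0\subseteq\sT_1$. So each connected component formed by these edges has at most $4|\sT_1|/d=64$ nodes. A path needs $L-1\ge L/2$ steps to pass from edges of one sign to edges of the other. Hence $U^\top XU$ has radius $64(2r'/L+1)$ on $\cG_k$.

If $r'\le kL/6000$, this radius is at most $k/20$, and Proposition \ref{prop:blind} gives
\[
\cD(U^\top XU)\le4d\sqrt\eps\cdot112^{k/20}2^{-h}<\sqrt\eps/24,
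\]
a contradiction. We conclude that
\begin{equation}\label{far}
r'>\frac{kL}{6000}\ge\frac{\ln N}{6000\ln(16)\sqrt\eps}.
\end{equation}
Taking $X=K_0$ proves (b).

(c) The claim for $J_r$ follows from (b). If $[W;Y]$ is feasible for $\widehat J_r(1)$, then the static gain $K_0=YW^{-1}$ satisfies the hypothesis used above. By \eqref{cheb}, there is an absolute constant $m$ with $\|\pi_m(W)\|\le1/100$. The matrix $X=K_0(I-\pi_m(W))$ has radius $mr$ and satisfies $\|X-K_0\|\le\sqrt\eps/48$. So \eqref{far} holds with $r'=mr$, which proves (c) after decreasing $c$.
\end{proof}

For the convex restriction $\widehat J_r$, Theorems \ref{thm:upper} and \ref{thm:joint} match up to constants. In the worst case, radius $\Theta(\eps^{-1/2}\log N)$ is what it takes to keep both $\Tr(\Theta P)$ and the bound on $\|P\|$ within a factor $1+\eps$.

\subsection{The radius needed for stabilization}
The preceding proof used the cost to bound the gain. If only stability is required, a local controller may use very large entries and a badly conditioned Lyapunov function that is not quadratic. We rule this out by enlarging the polytope.

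Number the states in each node of $\cG_k$ by $1,\ldots,d$. Let $E_{ij}$ be the block diagonal matrix whose blocks all equal the $(i,j)$ matrix unit. For a constant $\Lambda>0$, let $\cU_k$ be the convex hull of the following plants, with $\Theta=I$:
\begin{align}
&(I-44(I-Q_\sigma^\pm),\ \pm I),&&\text{for all characters }\sigma,\label{F1}\\
&(-7I,\ \pm E_{ij}),&&1\le i,j\le d,\label{F2}\\
&(-I+\Lambda S,\ 0),&&S=-S^\top\text{ of radius $1$ with entries in }[-1,1].\label{F3}
\end{align}
The last family describes interval uncertainty in lossless couplings.

\begin{thm}\label{thm:unstable}
There are absolute constants $\Lambda,a,c>0$ such that, for all sufficiently large $k$, the polytope $\cU_k$ on $\cG_k$ satisfies Assumption \ref{ass} and the following statements.
\begin{itemize}
\item[(a)] The centralized gain $6K_\sharp$ has the certificate $19I$. For $w=0$, it gives $\|x(t)\|\le e^{-t}\|x(0)\|$ along every parameter trajectory.
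\item[(b)] For every static gain $K$ of radius $r\le c\ln N$, the closed-loop transition matrices satisfy $\sup e^{-t/2}\|\Phi(t)\|=\infty$, where the supremum is over $t\ge0$ and all parameter trajectories. In particular, $J_r(\infty)=\infty$.
\end{itemize}
\end{thm}
\begin{proof}
For fixed $\Lambda$, the degree and the norms of all blocks are bounded, so Assumption \ref{ass} holds. By Lemma \ref{lem:ping}(b) and $\|K_\sharp\|=1$, the symmetric part of $A-6BK_\sharp$ is at most $-I$ for every plant in \eqref{F1}--\eqref{F3}. This proves (a).

For (b), let $\eta\in(0,1/10]$ be a small constant, to be chosen in terms of $d$ only, and define $\Lambda$ by $e^{5/\Lambda}=1+\eta$. Suppose that $K$ has integer radius $r\le k/10$ and that the supremum is finite. Then $\|x\|_*:=\sup e^{-t/2}\|\Phi(t)x\|$ is a norm, and $\|e^{t(A-BK)}\|_*\le e^{t/2}$ for all $(A,B)\in\cU_k$ and $t\ge0$.

\emph{Step 1: a norm that depends only on the block norms.} By \eqref{F3}, $\|e^{tS}\|_*\le e^{3t/(2\Lambda)}\le1+\eta$ for $0\le t\le\pi$. Every block diagonal rotation $O\in SO(d)^N$ equals $e^{\pi S}$ for some admissible $S$. Hence the norm $\|x\|_\circ:=\max_O\|Ox\|_*$ lies between $\|x\|_*$ and $(1+\eta)\|x\|_*$. In the induced matrix norm,
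\begin{equation}\label{flow}
\|e^{t(A-BK)}\|_\circ\le(1+\eta)e^{t/2}.
\end{equation}
Since $SO(d)$ is transitive on spheres, $\|x\|_\circ=\nu((\|x_p\|)_p)$ for a norm $\nu$ on $\R^N$. This norm is invariant under sign changes, and hence monotone on nonnegative vectors.

Split the edges of $\cG_k$ into at most $2\Delta$ matchings, and regard each matching as an involution $\mu$ of the nodes. If $S$ has the blocks $I$ and $-I$ on the matched pairs, then $e^{\pi S/2}$ exchanges the matched blocks up to sign. Therefore
\begin{equation}\label{swap}
\nu(y\circ\mu)\le(1+\eta)^2\nu(y)\le2\nu(y).
\end{equation}
The matrices $A$ in \eqref{F1} have radius $1$ and $\|A\|\le43$. So they satisfy $\|A\|_\circ\le43(1+4\Delta)$.

\emph{Step 2: the gain is bounded.} Put $\kappa=\|K\|_\circ$ and $\vartheta=1/(100d^2)$, and require $\eta\le\vartheta^2$. We claim that $\kappa\le8/\vartheta$.

Suppose not, and let $t=\vartheta/\kappa<\vartheta^2/8$. By \eqref{F2} and \eqref{flow}, $\|e^{\pm tE_{ij}K}\|_\circ\le(1+\eta)e^{8t}\le e^{2\vartheta^2}$. Since $\|tE_{ij}K\|_\circ\le\vartheta$, the exponential series gives
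\[
\|I\pm tE_{ij}K\|_\circ\le e^{2\vartheta^2}+\vartheta^2\le e^{3\vartheta^2}.
\]
Choose $j,l$ with $\|E_{jj}KE_{ll}\|_\circ\ge\kappa/d^2$, choose $i\ne l$, and put $X=E_{ij}KE_{ll}$. Then $X^2=0$ and $\|X\|_\circ\ge\kappa/d^2$. The reflection $R=I-2E_{ll}$ is an isometry for $\|\cdot\|_\circ$, and
\[
I+tX=\tfrac12(I+tE_{ij}K)+\tfrac12R(I-tE_{ij}K)R.
\]
So $\|I+tX\|_\circ\le e^{3\vartheta^2}$. Raising $I+tX$ to the integer power $\vartheta^{-2}$ gives $\|I+\vartheta^{-2}tX\|_\circ\le e^3$. This is impossible, because $\vartheta^{-2}t\|X\|_\circ\ge100$. Hence $\kappa\le800d^2$.

For the plants \eqref{F1}, we conclude that $\|A-BK\|_\circ\le C_1:=43(1+4\Delta)+800d^2$.

\emph{Step 3: a diagonal scaling.} Let $\rho^0$ maximize $\prod_p\rho_p$ over $\{\rho\ge0:\nu(\rho)\le1\}$. Its entries are positive, and optimality gives $N^{-1}\sum_py_p/\rho_p^0\le\nu(y)$ for all $y\ge0$. Put
\[
Ty=\sum_\mu y\circ\mu,\qquad\eta'=\frac{\eta}{8\Delta},\qquad\rho=\sum_{n\ge0}(\eta'T)^n\rho^0.
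\]
By \eqref{swap}, $\nu(\eta'Ty)\le\eta\,\nu(y)/2$. Moreover, $\rho\ge\rho^0$ and $\rho\ge\eta'T\rho$. Thus
\begin{equation}\label{weights}
\nu(\rho)\le1+\eta,\qquad\frac1N\sum_p\frac{y_p}{\rho_p}\le\nu(y)\ \text{ for }y\ge0,\qquad\rho_p\ge\eta'\rho_q\ \text{ for adjacent }p,q.
\end{equation}
Let $D$ be the block diagonal matrix with blocks $\rho_pI$. Let $\psi=\psi^\pm_{v,\sigma}$, and let $(A,B)$ be the corresponding plant in \eqref{F1}. By Lemma \ref{lem:ping}(c) and \eqref{weights}, every matrix $X$ satisfies
\[
\langle\psi,D^{-1}XD\psi\rangle\le\frac1{\sqrt N}\sum_p\frac{\|(XD\psi)_p\|}{\rho_p}\le\sqrt N\,\|XD\psi\|_\circ\le(1+\eta)\|X\|_\circ.
\]
Take $X=I+t(A-BK)$ with $t=\sqrt\eta$, and require $t\le1/C_1$. By \eqref{flow}, $\|X\|_\circ\le(1+\eta)e^{t/2}+\eta C_1^2$. It follows that
\begin{equation}\label{numrange}
\langle\psi,D^{-1}(A-BK)D\psi\rangle\le\tfrac12+C_2\sqrt\eta,
\end{equation}
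where $C_2$ depends only on $d$.

\emph{Step 4: the scaling hardly affects $A$.} Put $\delta_{pq}=\frac12(\rho_p/\rho_q+\rho_q/\rho_p)-1\ge0$. Since each $\mu$ is an involution, \eqref{swap} and \eqref{weights} give
\[
\frac1N\sum_p\delta_{p,\mu(p)}=\frac1N\sum_p\frac{\rho_{\mu(p)}}{\rho_p}-1\le(1+\eta)^3-1\le4\eta.
\]
The matrix $A$ is symmetric, has radius $1$, and satisfies $A\psi=\psi$. Hence
\[
|\langle\psi,D^{-1}AD\psi\rangle-1|=\Big|\sum_{p,q}\delta_{pq}\,\psi_p^\top A_{pq}\psi_q\Big|\le43\cdot2\Delta\cdot4\eta.
\]
Now fix $\eta$ so small that the earlier requirements hold and $C_2\sqrt\eta+344\Delta\eta\le1/4$. Since $B=\pm I$, inequality \eqref{numrange} gives $\pm\langle\psi^\pm_{v,\sigma},D^{-1}KD\psi^\pm_{v,\sigma}\rangle\ge1/4$. Therefore $\cD(D^{-1}KD)\ge1/2$.

\emph{Step 5: conclusion.} The matrix $D^{-1}KD$ still has radius $r$. Let $\mathbf 1_p\in\R^N$ be the indicator of $p$, and let $\dist(p,q)\le r$. By monotonicity and \eqref{swap}, each entry of $K_{pq}$ has absolute value at most $\kappa\,\nu(\mathbf 1_q)/\nu(\mathbf 1_p)\le\kappa2^r$. By \eqref{weights}, $\rho_q/\rho_p\le(1/\eta')^r$. Proposition \ref{prop:blind} now yields
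\[
\tfrac12\le1600\,d^3\,(224/\eta')^r\,2^{-\lfloor k/2\rfloor}.
\]
For large $k$, this forces $r>c'k$ with an absolute constant $c'>0$. Since $N=4^{k-5}$, the first claim in (b) follows. A certificate would make the transition matrices bounded, so $J_r(\infty)=\infty$.
\end{proof}

\begin{remark}
By Theorem \ref{thm:upper} with $\eps=1$, a gain of radius $\mathcal{O}(\log N)$ stabilizes $\cU_k$, so the order in Theorem \ref{thm:unstable} is exact. The obstruction comes from the uncertainty. If $(A,B)\in\cU_k$ were known, the fully decentralized gain $18B^\top$ would give the decay rate $1/2$, because $6\|x\|\|B^\top x\|\le18\|B^\top x\|^2+\frac12\|x\|^2$.
\end{remark}

\begin{remark}
Theorems \ref{thm:joint} and \ref{thm:unstable} also hold for scalar subsystems, with other constants and a larger degree bound. Replace each node by a clique of $d$ scalar nodes and each edge by a complete bipartite graph. A matrix of radius $r$ on the new graph has radius $r$ on the old one.
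\end{remark}

\section{Conclusions and future work}\label{sec6}
We have bounded the communication radius that linear feedback needs to match a bounded centralized guaranteed cost on an uncertain network with bounded nearest-neighbor coupling. Up to a factor $\log(2/\eps)$, the worst-case radius is $\eps^{-1/2}$ on planar networks. On general networks it is $\eps^{-1/2}\log N$, up to the same factor, when the cost from the worst initial state is part of the guarantee. The upper bounds are attained by solving independent local SDPs.

Several questions remain open. We do not know whether the factor $\log(2/\eps)$ is needed, or whether the product $\eps^{-1/2}\log N$ is needed for the $\mathcal{H}_2$ criterion alone. Our examples have an uncertain input matrix, and the constants in Section \ref{sec5} are very large. Theorem \ref{thm:unstable} concerns static gains and time-varying parameters, and none of the lower bounds covers nonlinear controllers. It would be of particular interest to decide whether local nonlinear feedback can remove the dependence on $N$.

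\appendix
\section{The construction of the partitions}\label{appx}
We prove Lemma \ref{lem:part}. In both cases, we construct nonnegative functions $f_j$, write $f(p)=(f_j(p))_j$, and normalize by $\chi(p)=f(p)/\|f(p)\|$. Then
\begin{equation}\label{normalize}
\|\chi(p)-\chi(q)\|\le2\|f(p)-f(q)\|/\|f(p)\|.
\end{equation}

\textbf{General graphs.} Let $j$ range over the nodes, put $\vartheta=\lambda/8$, and define
\[
f_j(p)=\max\{e^{-\vartheta\dist(p,j)}-(4N)^{-1/2},\,0\}.
\]
The supports have diameter at most $\ln(4N)/\vartheta$, and $\|f(p)\|\ge f_p(p)\ge1/2$. For adjacent $p,q$,
\[
|f_j(p)-f_j(q)|\le(e^\vartheta-1)e^{-\vartheta\dist(p,j)}\le2\vartheta\big(f_j(p)+(4N)^{-1/2}\big).
\]
Hence $\|f(p)-f(q)\|\le2\vartheta(\|f(p)\|+\frac12)\le4\vartheta\|f(p)\|$. By \eqref{normalize}, we obtain a $(\lambda,8\ln(4N)/\lambda)$-partition.

\textbf{Excluded minors and doubling graphs.} We use the padded decomposition theorems of \cite{KPR,GKL}; see also \cite{LeeNaor}. They provide a constant $\beta_0$, depending only on the excluded minor or on the doubling constant, with the following property. For every $\ell>0$, there is a random partition of the nodes into clusters of diameter at most $\ell$ such that, for each node $p$, the ball of radius $\ell/\beta_0$ around $p$ lies in the cluster of $p$ with probability at least $1/2$.

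Let $j=(\mathcal P,C)$ range over the possible partitions $\mathcal P$ and their clusters $C$, and define
\[
f_j(p)=\sqrt{\Pr(\mathcal P)}\,\min\{\dist(p,C^c),\,\ell/\beta_0\}.
\]
Then $\|f(p)\|^2\ge\ell^2/(2\beta_0^2)$. For adjacent $p,q$, at most two clusters of each partition contribute to $f(p)-f(q)$, so $\|f(p)-f(q)\|^2\le2$. By \eqref{normalize}, we obtain a $(4\beta_0/\ell,\ell)$-partition. Thus $4\beta_0$ is a localization constant.\hfill$\square$

\end{document}
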